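# Minimax estimation of principal components from sparsely observed functional data under arbitrary separable correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine how accurately an eigenfunction of a covariance kernel can be estimated from $n$ correlated Gaussian curves, each measured with noise at about $m$ random points. The covariance is separable, and the correlation matrix $R$ of the curves has eigenvalues $r_i$. The known risk bound for this model contains the term $\operatorname{tr}(R^2)/n^2$ and requires weak correlation. For kernels of finite rank with $\alpha$-smooth eigenfunctions, we show that the minimax risk is of order
$$(nm)^{-2\alpha/(2\alpha+1)}+\frac1N,\qquad N=\sum_{i=1}^n\Big(\frac{mr_i}{1+mr_i}\Big)^2 .$$
This holds for every $m\ge2$ and every $R$ whose trace is not almost entirely carried by a few eigenvalues. For kernels of infinite rank we find the minimax rate with no condition on $R$, and a further nonparametric regime appears. In both cases uniformly consistent estimation is possible if and only if $N\to\infty$. For finite rank we also give a data-driven estimator that attains the optimal rate over classes of unknown $R$, including nearly integrated autoregressions.

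## 1 Introduction

Curves recorded on successive days or at neighboring sites are usually correlated, and often each of them is seen only through a few noisy measurements. Both features reduce the information available for principal components analysis. Our aim is to quantify their joint effect.

We use the model of Paul and Peng (2008). The observations are
$$Y_{ij}=X_i(T_{ij})+\sigma\varepsilon_{ij},\qquad 1\le j\le m_i,\quad 1\le i\le n. \tag{1}$$
The $T_{ij}$ are i.i.d. with known density $g$ on $[0,1]$, the $\varepsilon_{ij}$ are i.i.d. $N(0,1)$, $\sigma>0$, and $m_i\asymp m$. Curves, design points and errors are independent. The curves are jointly Gaussian and centered, with
$$\operatorname{Cov}(X_i(s),X_{i'}(t))=\rho_{ii'}C(s,t).$$
The correlation matrix $R=(\rho_{ii'})$ has eigenvalues $r_1\ge\dots\ge r_n\ge0$. The continuous kernel $C$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and eigenfunctions $\psi_k$. We estimate $\psi_\nu$, for fixed $\nu$, by a function $\hat\psi$ of unit $L^2$ norm. The loss is $d^2(\hat\psi,\psi_\nu)=\min_\pm\|\hat\psi\pm\psi_\nu\|^2$.

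Independent curves are well understood. Yao, Müller and Wang (2005) smooth the within-curve products, and Hall, Müller and Wang (2006) obtain the optimal rate for bounded $m$. Li and Hsing (2010) allow general $m$, and Zhou, Wei and Yao (2025) allow growing $\nu$. Yan and Yao (2026) give matching upper and lower bounds, which for fixed $\nu$ are of order $n^{-1}+(nm)^{-\gamma}$. Here and below $\gamma=2\alpha/(2\alpha+1)$, where $\alpha$ is the smoothness of the eigenfunction.

For correlated curves, the closest result is Theorem 4.2 of Paul and Peng (2008). For a kernel of rank $M$ with twice differentiable eigenfunctions, they bound the risk of a smoother with bandwidth $h$ by
$$(1+\epsilon)\,\Gamma_\nu\frac{\operatorname{tr}(R^2)}{n^2}+O(h^4)+O\Big(\frac1{nmh}\Big),\qquad \Gamma_\nu=\sum_{k\le M,\,k\ne\nu}\frac{\lambda_k\lambda_\nu}{(\lambda_k-\lambda_\nu)^2}. \tag{2}$$
They assume that $\operatorname{tr}(R^2)=o(n^2)$ and that, for some $\epsilon'>0$,
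$$mh\to0,\qquad nh^2\to\infty,\qquad \|R\|\,m\,h^{-1}n^{-1/2+\epsilon'}\to0. \tag{3}$$
They conjecture that weaker conditions suffice. Their lower bound concerns independent curves.

Later work includes Liu, Ray and Hooker (2014) on mild spatial correlation and Rubín and Panaretos (2020) on weakly dependent time series. Hörmann and Kokoszka (2013) show that empirical principal components can be inconsistent under infill sampling. Zhang and Li (2020) use products from neighboring curves in a more general spatial model, and their rates require mixing and a growing domain. A recent preprint (arXiv:2612.41558), whose results we have not been able to consult, concerns covariance estimation for spatial functional data. We know of no earlier minimax rate for (1) as a function of $R$.

Our procedure weights products of measurements from all pairs of curves. Its risk is governed by
$$N(\tau)=\sum_{i=1}^n\frac{r_i^2}{(r_i+1/m)(\tau r_i+1/m)},\qquad N=N(1). \tag{4}$$
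The number $N$ and the corresponding weights are known from the estimation of one scale parameter of a noisy Gaussian sequence; see Stein (1987), Gloter and Jacod (2001) and especially Sabel and Schmidt-Hieber (2014). Related weights appear in heteroscedastic PCA (Hong, Yang, Fessler and Balzano, 2023). In our problem the parameter is a function and each curve has its own random design, so no known transformation diagonalizes the model.

The contributions are as follows.

1. We prove a risk bound for arbitrary weights (Theorem 4.1). Equal weights, which need no knowledge of $R$, give (2) with the same leading constant and without conditions (3).
2. For finite rank, the minimax risk is of order $(nm)^{-\gamma}+1/N$ (Theorem 4.2). The term $1/N$ is never of larger order than $\operatorname{tr}(R^2)/n^2$, and it can be smaller by a factor of order $n$.
3. The weights can be learned from the data over classes of unknown $R$ (Theorem 4.3).
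4. For infinite rank, we obtain the minimax rate for every $n$, $m$ and $R$ (Theorem 4.4).

Section 2 describes the estimators and Section 3 the selection of weights. Section 4 contains the theorems and examples. Section 5 gives the main steps of the proofs, and Section 6 discusses limitations. The remaining arguments are in the appendices.

## 2 Method

Let $\{e_k\}_{k\ge1}$ be an orthonormal basis of $L^2[0,1]$, and let $P_J$ project onto its first $J$ elements, with $P_0=0$. We assume throughout:

- **A1** $\;0<c_0\le g\le c_1$ and $2\le m\le m_i\le c_2m$.
- **A2** The $e_k$ are continuous and $\sum_{k\le J}e_k(t)^2\le c_3J$ for all $t$ and $J$.

Fix $\alpha>1/2$ and put $\|f\|_{(\alpha)}=\sup_{J\ge1}J^\alpha\|f-P_{J-1}f\|$. The cosine basis satisfies **A2**, as do the wavelets of Cohen, Daubechies and Vial (1993). For sufficiently regular wavelets, Hölder and Sobolev balls of order $\alpha$ are bounded in $\|\cdot\|_{(\alpha)}$. Applying the Cauchy–Schwarz inequality on dyadic blocks of indices gives
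$$\|f\|_\infty\le K\|f\|_{(\alpha)}. \tag{5}$$

For constants $L\ge1$, $\delta>0$, $M\ge\max(2,\nu)$ and $0<\beta\le\alpha$, consider the following conditions, where $C_{kl}=\langle Ce_k,e_l\rangle$.

- **C1** $\;\sup_tC(t,t)\le L$, $\;\inf_{k\ne\nu}|\lambda_k-\lambda_\nu|\ge\delta$, and $\|\psi_\nu\|_{(\alpha)}\le L$.
- **C2** $\;C$ has rank $M$, $\;\lambda_M\ge\delta$, and $\max_{k\le M}\|\psi_k\|_{(\alpha)}\le L$.
- **C3** $\;\sum_{k\ge J}C_{kk}\le LJ^{-2\beta}$ for all $J\ge1$.

The class $\mathcal F_M$ is defined by **C1** and **C2**. The class $\mathcal G_\beta$ is defined by **C1** and **C3**. It allows infinite rank and sample paths rougher than $\psi_\nu$.

The letters $K$ and $c$ denote positive constants that depend only on $\sigma,\alpha,\nu$ and the constants in the stated conditions, and never on $n$, $m$ or $R$. The same applies to $\asymp$. For operators, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Hilbert–Schmidt norms, and $\preceq$ is the semidefinite order. We write $(f\otimes f')w=\langle f',w\rangle f$, and $\|\cdot\|_{L^p}$ for moment norms of random variables.

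### 2.1 Weighted cross-products

Split $\{1,\dots,m_i\}$ into two fixed sets $A_{i1},A_{i2}$, each of size at least $m/3$. Define vectors $Z_k^{(1)},Z_k^{(2)},x_k\in\mathbb R^n$ by
$$Z^{(a)}_{ik}=\frac1{|A_{ia}|}\sum_{j\in A_{ia}}\frac{Y_{ij}e_k(T_{ij})}{g(T_{ij})},\qquad x_{ik}=\langle X_i,e_k\rangle .$$
For a nonrandom symmetric $n\times n$ matrix $W$, let
$$G_W(k,l)=\tfrac12\big\{Z_k^{(1)T}WZ_l^{(2)}+Z_l^{(1)T}WZ_k^{(2)}\big\}.$$
Also put $R_\tau=\tau R+I/m$.

**Proposition 2.1.** *Under* **C1**, *we have $\mathbb E[G_W(k,l)\mid X]=x_k^TWx_l$ and $\mathbb E\,G_W(k,l)=\operatorname{tr}(WR)\,C_{kl}$. Moreover,*
$$\mathbb E\{G_W(k,l)-x_k^TWx_l\}^2\le K\Big\{\frac{C_{kk}+C_{ll}}m\operatorname{tr}(WRW)+\frac{\operatorname{tr}(W^2)}{m^2}\Big\}, \tag{6}$$
$$\operatorname{Var}G_W(k,l)\le K\operatorname{tr}(WR_{C_{kk}}WR_{C_{ll}}). \tag{7}$$
*If $k$ and $l$ are bounded by a fixed constant, then also*
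$$\|G_W(k,l)-\mathbb EG_W(k,l)\|_{L^4}^2\le K\operatorname{tr}(WR_1WR_1). \tag{8}$$

Thus every $W$ with $\operatorname{tr}(WR)>0$ estimates a positive multiple of $C$, which has the right eigenfunctions. The usual choice is $W=I$. We shall instead use $W_\tau=RR_1^{-1}R_\tau^{-1}$, for which
$$\operatorname{tr}(W_\tau R)=\operatorname{tr}(W_\tau R_\tau W_\tau R_1)=N(\tau). \tag{9}$$

### 2.2 Kernels of finite rank

Let $\Pi$ project onto the span of $\psi_1,\dots,\psi_M$. We estimate this span separately from the position of the eigenfunctions within it. Let $J_0$ be the least integer with $ML^2J_0^{-2\alpha}\le1/16$, and put $Q=P_{J_0}$. Under **C2**,
$$\|(I-Q)\Pi\|\le1/4. \tag{10}$$
Given $J\ge J_0$ and $W$, the procedure has three steps.

1. Let $\hat\Pi$ project onto $M$ leading left singular functions of $\hat B=n^{-1}\sum_{k\le J,\,l\le J_0}G_I(k,l)\,e_k\otimes e_l$.
2. Form $\hat D_W=\sum_{k,l\le J_0}G_W(k,l)\,e_k\otimes e_l$.
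3. Let $\hat F$ be the Moore–Penrose inverse of $Q\hat\Pi$. Take $\hat\psi_W$ to be a unit eigenfunction of $\hat F\hat D_W\hat F^*$ for its $\nu$-th largest positive eigenvalue.

Whenever the required eigenvalue does not exist, we return $e_1$. Steps 1 and 3 adapt the range-finding and extension ideas of low-rank matrix approximation (Halko, Martinsson and Tropp, 2011).

### 2.3 Kernels of infinite rank

Here the weights change with the resolution level. For $p\ge0$, let $\mathcal B_p=\{k:2^p\le k<2^{p+1}\}$ and $t_p=2^{-p(2\beta+1)}$. With $t=t_{\max(p,q)}$, define
$$\tilde C^{pq}=\frac1{N(t)}\sum_{k\in\mathcal B_p,\ l\in\mathcal B_q}G_{W_t}(k,l)\,e_k\otimes e_l .$$
Let $\hat C^{pq}$ be the projection of $\tilde C^{pq}$ onto the Hilbert–Schmidt ball of radius $L2^{-\beta(p+q)}$ about zero. Let $p_*$ be the least $p\ge0$ with $N(t_p)\le2^{p(2\alpha+1)}$. The estimator $\hat\psi_\infty$ is the $\nu$-th eigenfunction of the symmetric operator $\hat C=\sum_{p,q<p_*}\hat C^{pq}$.

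## 3 Weight selection

The matrix $W_1$ depends on $R$. Often one knows only a decomposition of $\mathbb R^n$, such as a set of frequency bands, on whose pieces $R$ is roughly constant. Let $U_1,\dots,U_S$ be known, mutually orthogonal projections that sum to $I$. Let $n_s\ge1$ be their ranks and put $\bar r_s=\operatorname{tr}(U_sR)/n_s$.

The unknown level $\bar r_s$ is reflected in the size of $\hat D_{U_s}$. We therefore replace $\hat D_W$ in Step 3 by
$$\hat D_{\rm ad}=\sum_{s=1}^Sn_s\,\varphi\Big(\frac m{n_s}\hat D_{U_s}\Big),\qquad \varphi(A)=\frac{\|A\|_F}{(1+\|A\|_F)^2}\,A. \tag{11}$$
Call the resulting estimator $\hat\psi_{\rm ad}$. It normalizes the bands that lie above the noise level and shrinks the others. It uses neither $R$ nor $\sigma$.

## 4 Asymptotic properties

The bounds below hold for each $n$ and $m$. Two conditions on $R$ will be used, and only for finite rank.

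- **R1** $\;\sum_{i\ge M+8}r_i\ge c_4n$ for a constant $c_4>0$.
- **R2** $\;R\preceq c_5\sum_s\bar r_sU_s$.

If $\operatorname{tr}(R^2)=o(n^2)$, then $r_1=o(n)$ and **R1** holds for large $n$. Condition **R1** also permits $\|R\|\asymp n$.

**Theorem 4.1.** *Let $C\in\mathcal F_M$ and assume* **R1**. *For symmetric $W$ with $\operatorname{tr}(WR)>0$, put*
$$v=\frac{\operatorname{tr}(WRWR)}{\operatorname{tr}(WR)^2},\qquad u=\frac{m^{-1}\operatorname{tr}(WRW)+m^{-2}\operatorname{tr}(W^2)}{\operatorname{tr}(WR)^2}.$$
*Then, for all $J\ge J_0$ and $0<\epsilon\le1$,*
$$\mathbb E\,d^2(\hat\psi_W,\psi_\nu)\le(1+\epsilon)\Gamma_\nu v+\frac K\epsilon\Big(v^2+u+\frac J{nm}+J^{-2\alpha}\Big).$$

For $W=I$ we have $v=\operatorname{tr}(R^2)/n^2$ and $u\le2/(nm)$. When $v\to0$, the term $v^2$ is absorbed by the first term. With $\alpha=2$ and $J\asymp1/h$, our estimator therefore satisfies (2) without any of the conditions (3).

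The next theorem is the main result. Write $\mathcal R(\mathcal F)=\inf_{\hat\psi}\sup_{C\in\mathcal F}\mathbb E\,d^2(\hat\psi,\psi_\nu)$, where the estimators may depend on $R$. From now on $J=\max\{J_0,\lceil(nm)^{1/(2\alpha+1)}\rceil\}$. In the lower bounds we assume $L\ge L_0$, where $L_0$ depends only on $\alpha,\beta,\delta,\nu,M$ and the basis.

**Theorem 4.2.** *Under* **R1**,
$$\mathcal R(\mathcal F_M)\asymp(nm)^{-\gamma}+\frac1N .$$
*The upper bound is attained by $\hat\psi_{W_1}$. The lower bound holds for every $R$.*

The Cauchy–Schwarz inequality gives $n^2=(\sum r_i)^2\le N\sum(r_i+1/m)^2$. Hence
$$\frac1n\le\frac1N\le\frac{\operatorname{tr}(R^2)}{n^2}+\frac3{nm}.$$
The right side has the correct order when the sample consists of $q$ equal groups of identical curves, since then $N\le q=n^2/\operatorname{tr}(R^2)$. In general it can be far too large. Under **R1**, the rate for independent curves is attainable exactly when $N\ge c\min\{n,(nm)^\gamma\}$.

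**Theorem 4.3.** *Under* **R1** *and* **R2**,
$$\sup_{C\in\mathcal F_M}\mathbb E\,d^2(\hat\psi_{\rm ad},\psi_\nu)\le K\Big\{(nm)^{-\gamma}+\frac1N+\frac{S^2}{N^2}\Big\}.$$
*In particular, if $S^2\le KN$, then $\hat\psi_{\rm ad}$ attains the minimax rate for known $R$.*

**Theorem 4.4.** *For every $n\ge1$, every $m\ge2$ and every correlation matrix $R$,*
$$\mathcal R(\mathcal G_\beta)\asymp\sum_{k=1}^\infty\min\Big\{k^{-2\alpha-1},\ \frac1{N(k^{-2\beta-1})}\Big\}. \tag{12}$$
*The upper bound is attained by $\hat\psi_\infty$.*

For $R=I$ we have $1/N(\tau)\asymp\tau/n+1/(nm)$, so (12) reduces to $n^{-1}+(nm)^{-\gamma}$. In general, (4) together with $r_1\ge1$ and $\sum r_i=n$ shows that
$$N(\tau)\text{ is nonincreasing},\qquad \tau N(\tau)\text{ is nondecreasing},\qquad N\ge\tfrac49,\qquad N(0)\le nm. \tag{13}$$

**Corollary 4.1.** *Along any sequence of triples $(n,m,R)$, each of $\mathcal R(\mathcal F_M)$ and $\mathcal R(\mathcal G_\beta)$ tends to zero if and only if $N\to\infty$.*

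*Proof.* Both risks are at least $c/N$. By (13), the sum in (12) is at most $\sum_k\min(k^{-2\alpha-1},1/N)\le KN^{-\gamma}$. Finally, $\mathcal F_M$ is contained in the class $\mathcal G_\alpha$ with $L^3$ in place of $L$. ∎

We give three examples. For the first two, let $\mathcal L$ be the matrix with $x^T\mathcal Lx=\sum_{i<n}(x_{i+1}-x_i)^2$. Its eigenvalues are $4\sin^2(\pi j/(2n))$ for $0\le j<n$. Let the $U_s$ be its spectral projections for $j=0$ and for the dyadic ranges of $j$. Then $S\le2+\log_2n$.

**Example 1 (a shared random effect).** Let $\rho_{ii'}=\rho\in(0,1)$ for $i\ne i'$. Then $\operatorname{tr}(R^2)/n^2\to\rho^2$, so (2) does not tend to zero. However, $N\asymp n$, and **R1** and **R2** hold for large $n$. Hence $\hat\psi_{\rm ad}$ attains the rate for independent curves. We also have $N\asymp n$ and **R1** for every stationary sequence with spectral density bounded away from zero, however long its memory.

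**Example 2 (autoregression).** Let $\rho_{ii'}=\phi^{|i-i'|}$, where $\phi=1-1/\ell$, $1\le\ell\le n$ and $n\ge M+8$. Appendix E shows that
$$\mathcal R(\mathcal F_M)\asymp(nm)^{-\gamma}+\frac1n\Big(1+\sqrt{\frac\ell m}\Big), \tag{14}$$
and that $\hat\psi_{\rm ad}$ attains this rate for all $\ell$ simultaneously. The correlation term in (2) is of order $\ell/n$. Take $\alpha=2$ and bounded $m$. For $\ell=n^{1/4}$, which (3) allows, the rate improves from $n^{-3/4}$ to $n^{-4/5}$. For $\ell=n$, which corresponds to infill sampling, the minimax rate is $n^{-1/2}$, while (2) is of order one.

**Example 3 (polynomial spectrum).** Let $r_i\asymp ni^{-b}$ with $b>1$, and put $\vartheta=(2\beta+1)(1-1/b)$. Appendix E shows that
$$\mathcal R(\mathcal G_\beta)\asymp\frac1n+(nm)^{-\gamma}+\begin{cases}(nm)^{-1/b},&\vartheta>1,\\ (nm)^{-1/b}\log(nm),&\vartheta=1,\\ (nm)^{-2\alpha/\{b(2\alpha+1-\vartheta)\}},&\vartheta<1.\end{cases} \tag{15}$$
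If $\vartheta<1$ and $\beta<\alpha$, the last term is of larger order than both $(nm)^{-\gamma}$ and $(nm)^{-1/b}$. The roughness of the sample paths then enters the rate, which does not happen for independent curves.

## 5 Outline of the proofs

We state three propositions and deduce from them Theorems 4.1 and 4.2 and the lower bound in Theorem 4.4. The propositions are proved in Appendices B and C. The other two upper bounds are proved in Appendix D.

### 5.1 Risk for estimating $\psi_\nu$

Under **R1**, correlation does not affect our bound for the span of the eigenfunctions.

**Proposition 5.1.** *If $C\in\mathcal F_M$ and* **R1** *holds, then $\mathbb E\|\hat\Pi-\Pi\|^2\le K\{J/(nm)+J^{-2\alpha}\}$ for every $J\ge J_0$.*

Let $H$ be the inverse of $\lambda_\nu I-C$ on $\psi_\nu^\perp$, extended by $H\psi_\nu=0$. Under **C1**, $\|H\|\le1/\delta$. The next statement is deterministic, so Steps 1 and 2 may use the same data.

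**Proposition 5.2.** *Let $C\in\mathcal F_M$, let $\kappa>0$, and let $\Delta=\Pi\Delta\Pi$ and $\hat D=Q\hat DQ$ be symmetric. Put $E_0=\hat D/\kappa-Q(C+\Delta)Q$. Then Step 3, applied to $\hat D$, gives an estimator with*
$$d(\hat\psi,\psi_\nu)\le\|H\Delta\psi_\nu\|+K\big(\|\Delta\|^2+\|E_0\|+\|\hat\Pi-\Pi\|\big).$$

*Proof of Theorem 4.1.* Take $\hat D=\hat D_W$, $\kappa=\operatorname{tr}(WR)$ and
$$\Delta=\kappa^{-1}\sum_{i,i'}W_{ii'}X_i\otimes X_{i'}-C.$$
The entries of $E_0$ are $\{G_W(k,l)-x_k^TWx_l\}/\kappa$ for $k,l\le J_0$. So (6) gives $\mathbb E\|E_0\|^2\le Ku$.

For $k,l\le M$, the variable $\langle\Delta\psi_k,\psi_l\rangle$ is a centered Gaussian quadratic form with variance $(1+\mathbf 1_{k=l})\lambda_k\lambda_lv$. Hence $\mathbb E\|H\Delta\psi_\nu\|^2=\Gamma_\nu v$. The $L^4$ norm of such a form is at most three times its $L^2$ norm, so $\mathbb E\|\Delta\|^4\le Kv^2$. Now combine Propositions 5.1 and 5.2, using $(a+b)^2\le(1+\epsilon)a^2+(1+1/\epsilon)b^2$. ∎

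For $W=W_1$, identity (9) gives $v+u\le1/N\le9/4$. This proves the upper bound in Theorem 4.2.

### 5.2 Lower bounds

**Proposition 5.3.** *Consider either of the following cases:*

1. *$\mathcal F=\mathcal F_M$ and $\tau_k=2\delta(M+1-k)_+$;*
2. *$\mathcal F=\mathcal G_\beta$ and $\tau_k=A_0k^{-2\beta-1}$, with $A_0$ chosen so that $\min_{k\ne\nu}|\tau_k-\tau_\nu|=2\delta$.*

*Then, for every $R$,*
$$\mathcal R(\mathcal F)\ge c\sum_{k\ne\nu}\min\{k^{-2\alpha-1},1/N(\tau_k)\}.$$

By (13), multiplying $\tau$ by a constant changes $N(\tau)$ by at most a constant factor. In the first case, any one index $k\le M$ with $k\ne\nu$ therefore contributes at least $c/N$. The indices $k>M$ contribute at least $\sum_{k>M}\min\{k^{-2\alpha-1},1/(nm)\}\ge c(nm)^{-\gamma}$. This completes the proof of Theorem 4.2.

In the second case, each summand is comparable to the corresponding summand of (12). The omitted term $k=\nu$ is comparable to the term $k=\nu+1$. This gives the lower bound in Theorem 4.4.

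### 5.3 Connection to fully observed curves

Suppose that $n\to\infty$, $r_n\ge c$ and $m/n^{1/(2\alpha)}\to\infty$. For $W=R^{-1}$ we have $v=1/n$ and $u\le K/(nm)$. Letting $\epsilon\to0$ slowly in Theorem 4.1 bounds the risk by $(1+o(1))\Gamma_\nu/n$. This is the classical risk of PCA for independent, fully observed Gaussian curves, including the constant. No upper bound on $\|R\|$ is needed.

## 6 Discussion

For finite rank, correlation enters the risk through the effective sample size $N$. Each eigenvalue of $R$ above the noise level $1/m$ contributes about one observation, and each smaller eigenvalue contributes about $(mr_i)^2$. For infinite rank the whole function $N(\tau)$ matters, because directions of different variance call for different weights.

Our upper bounds are for the estimators of Sections 2 and 3. We make no new claim about the kernel estimator of Paul and Peng. As in their analysis, the model is Gaussian and separable, and the mean and design density are known. Our estimators also use the class parameters $\alpha$, $L$, and either $M$ or $\beta$.

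Three questions are left open. We have not found the finite-rank rate when **R1** fails, although Corollary 4.1 settles consistency there. Adaptation to unknown $R$ is proved only for finite rank and under **R2**. Finally, the minimax risks are determined only up to constant factors.

## 7 Appendix

### Appendix A

#### Perturbation of an eigenfunction

The following lemma is of a standard type; compare Appendix A of Paul and Peng (2008).

**Lemma 7.1.** *Assume* **C1**. *Let $E$ be compact and symmetric, with $x=\|E\|/\delta\le1/4$. Then the $\nu$-th eigenfunction $\hat\psi$ of $C+E$ satisfies $d(\hat\psi,\psi_\nu)\le(1+8x)\|HE\psi_\nu\|$.*

*Proof.* By Weyl's inequality, the corresponding eigenvalue $\hat\lambda$ is within $\|E\|$ of $\lambda_\nu\ge\delta$. Choose the sign so that $\hat\psi=a\psi_\nu+w$ with $a\ge0$ and $w\perp\psi_\nu$. Applying $H$ to the eigenvalue equation gives
$$w=aHE\psi_\nu+H\{E-(\hat\lambda-\lambda_\nu)I\}w.$$
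Thus $\|w\|\le\|HE\psi_\nu\|/(1-2x)$. This is at most $(1+4x)\|HE\psi_\nu\|$, and also at most $2x$. Finally, $d(\hat\psi,\psi_\nu)\le\|w\|+1-a\le\|w\|(1+\|w\|)$, and $(1+4x)(1+2x)\le1+8x$. ∎

#### Proof of Proposition 2.1

Write $Z_k^{(a)}=x_k+\eta_k^{(a)}$. Given the curves, the $2n$ variables $\eta_{ik}^{(1)},\eta_{il}^{(2)}$ are independent and centered. Together with $\mathbb E\,x_kx_l^T=C_{kl}R$, this gives both expectations.

The conditional variance of $\eta_{ik}^{(a)}$ is at most $\Omega_{ik}/m$, where
$$\Omega_{ik}=\frac3{c_0}\int_0^1\{X_i(t)^2+\sigma^2\}e_k(t)^2\,dt.$$
Minkowski's inequality and $C(t,t)\le L$ give $\|\Omega_{ik}\|_{L^2}\le K$. Now
$$Z_k^{(1)T}WZ_l^{(2)}-x_k^TWx_l=\eta_k^{(1)T}Wx_l+x_k^TW\eta_l^{(2)}+\eta_k^{(1)T}W\eta_l^{(2)}. \tag{16}$$
Each $(Wx_l)_i$ is Gaussian. By the Cauchy–Schwarz inequality, the first term therefore has second moment at most
$$\frac1m\sum_i\mathbb E[\Omega_{ik}(Wx_l)_i^2]\le\frac Km\sum_i\mathbb E(Wx_l)_i^2=\frac KmC_{ll}\operatorname{tr}(WRW).$$
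The second term is treated in the same way. The third has second moment at most $m^{-2}\sum_{i,i'}W_{ii'}^2\mathbb E[\Omega_{ik}\Omega_{i'l}]\le Km^{-2}\operatorname{tr}(W^2)$. This proves (6). Wick's formula gives
$$\operatorname{Var}(x_k^TWx_l)=(C_{kk}C_{ll}+C_{kl}^2)\operatorname{tr}(WRWR).$$
Since $C_{kl}^2\le C_{kk}C_{ll}$, (7) follows.

For (8), we use the inequality $\|\sum\zeta_i\|_{L^p}^2\le K_p\sum\|\zeta_i\|_{L^p}^2$ for martingale differences and $p\ge2$. It follows from the inequalities of Burkholder and Minkowski. For bounded $k$, the variables $Y_{ij}e_k(T_{ij})/g(T_{ij})$ have bounded eighth moments. Hence
$$\|\eta_{ik}^{(a)}\|_{L^8}^2\le\frac Km,\qquad \|(W\eta_l^{(2)})_i\|_{L^8}^2\le\frac Km(W^2)_{ii},\qquad \|(Wx_l)_i\|_{L^8}^2\le K(WRW)_{ii}.$$
Each term in (16) has the form $\sum_i\eta_i(Wy)_i$. Its summands are independent and centered given the curves and the other half of the data. The martingale inequality with $p=4$, followed by Hölder's inequality, bounds its squared $L^4$ norm by $K\{\operatorname{tr}(WRW)/m+\operatorname{tr}(W^2)/m^2\}$. The centered Gaussian form $x_k^TWx_l-\mathbb E\,x_k^TWx_l$ contributes at most $K\operatorname{tr}(WRWR)$. ∎

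### Appendix B

#### Proof of Proposition 5.1

Write $X_i=\sum_{k\le M}\sqrt{\lambda_k}\,\xi_{ik}\psi_k$. The $n\times M$ matrix $\Xi=(\xi_{ik})$ has independent $N(0,R)$ columns. Denote its rows by $\xi_i$, and let $\lambda_*$ be the least eigenvalue of $\Xi^T\Xi/n$. We first show that
$$\mathbb E\lambda_*^{-4}\le K. \tag{17}$$

Let $D_k$ be the squared distance of column $k$ from the span of the other columns, and let $P$ project onto that span. Given the other columns, $D_k$ is a quadratic form in a standard Gaussian vector, with matrix $R-R^{1/2}PR^{1/2}$. Since $P$ has rank at most $M-1$, the $i$-th eigenvalue of this matrix is at least $r_{i+M-1}$. Here $r_i=0$ for $i>n$.

Group the eigenvalues in consecutive sets of nine. Then $D_k$ stochastically dominates $\sum_{j\ge1}r_{M-1+9j}\,\chi_j$, where the $\chi_j$ are chi-squared with nine degrees of freedom. By monotonicity and **R1**, the coefficients sum to at least $\frac19\sum_{i\ge M+8}r_i\ge c_4n/9$. Jensen's inequality and $\mathbb E\chi_1^{-4}<\infty$ give $\mathbb E(n/D_k)^4\le K$. Since $\lambda_*^{-1}\le\operatorname{tr}\{(\Xi^T\Xi/n)^{-1}\}=\sum_kn/D_k$, we obtain (17).

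Next put $B=n^{-1}\sum_i(X_i\otimes X_i)Q$. By (10), $\|B^*f\|\ge\frac34\delta\lambda_*\|f\|$ for $f$ in the range of $\Pi$. So, almost surely, $B$ has the same range as $\Pi$, and its $M$-th singular value is at least $\frac34\delta\lambda_*$.

The $(M+1)$-th singular value of $\hat B$ is at most $\|\hat B-B\|$. Hence $\|(I-\hat\Pi)B\|\le2\|\hat B-B\|$. As the two projections have equal rank,
$$\|\hat\Pi-\Pi\|=\|(I-\hat\Pi)\Pi\|\le K\lambda_*^{-1}\|\hat B-B\|. \tag{18}$$

By (5), $\|X_i\|_\infty\le K|\xi_i|$. Given the curves, $G_I(k,l)$ is thus a sum of $n$ independent terms with variances at most $K(1+|\xi_i|^4)/m$. Also $\mathbb E[\hat B\mid X]=P_JB$, and $\|(I-P_J)B\|\le KJ^{-\alpha}n^{-1}\sum_i|\xi_i|^2$. Since $\hat B$ has $JJ_0$ entries,
$$\mathbb E\big[\|\hat B-B\|^2\mid X\big]\le K\Big(\frac J{nm}+J^{-2\alpha}\Big)\,\frac1n\sum_i(1+|\xi_i|^4).$$
The last average has bounded $L^2$ norm for every $R$. The result follows from (17), (18) and the Cauchy–Schwarz inequality. ∎

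#### Proof of Proposition 5.2

Since $d\le\sqrt2$, we may assume that $\|\Delta\|$, $\|E_0\|$ and $\|\hat\Pi-\Pi\|$ are all below a small constant, at most $1/4$. By (10), $\|Qf\|\ge\|f\|/2$ on the range of $\hat\Pi$. Therefore $\|\hat F\|\le2$ and $\hat FQ\hat\Pi=\hat\Pi$. The operator $\Theta=\hat FQ\Pi$ satisfies
$$\|\Theta-\Pi\|=\|\hat FQ(\Pi-\hat\Pi)+\hat\Pi-\Pi\|\le3\|\hat\Pi-\Pi\|.$$
Consequently
$$\kappa^{-1}\hat F\hat D\hat F^*=\Theta(C+\Delta)\Theta^*+\hat FE_0\hat F^*=C+\Delta+E_1,$$
where $\|E_1\|\le K(\|E_0\|+\|\hat\Pi-\Pi\|)$. Lemma 7.1, with $E=\Delta+E_1$, bounds the distance by $\|H\Delta\psi_\nu\|+\|E_1\|/\delta+8\|E\|^2/\delta^2$. This gives the claim. ∎

### Appendix C: Proof of Proposition 5.3

We use Assouad's method. Constants in this appendix do not depend on $L$.

#### The family of kernels

Fix a finite set $\mathcal K$ of indices that does not contain $\nu$. For a small constant $\epsilon>0$, put
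$$a_k^2=\epsilon^2\min\{k^{-2\alpha-1},1/N(\tau_k)\}.$$
For $\theta\in\prod_{k\in\mathcal K}[-a_k,a_k]$, define
$$f_\theta=e_\nu+\sum_{k\in\mathcal K}\theta_ke_k,\qquad C_\theta=\tau_\nu f_\theta\otimes f_\theta+\sum_{k\ne\nu}\tau_k\,e_k\otimes e_k.$$
We have $\|f_\theta-e_\nu\|_{(\alpha)}\le K\epsilon$, so $\|f_\theta\|_\infty\le K$ by (5). Condition **A2**, applied on dyadic blocks, shows that the series converges uniformly and that $C_\theta(t,t)\le K$.

For small $\epsilon$, the $k$-th eigenvalue of $C_\theta$ is within $\delta/2$ of $\tau_k$, for every $k$. So the gap condition in **C1** holds. Let $\mu$ be the $\nu$-th eigenvalue and $\psi_\theta$ its eigenfunction. With $\theta_k=0$ outside $\mathcal K$, the eigenvalue equation reads
$$\mu\langle\psi_\theta,e_\nu\rangle=\tau_\nu\langle f_\theta,\psi_\theta\rangle,\qquad(\mu-\tau_k)\langle\psi_\theta,e_k\rangle=\tau_\nu\langle f_\theta,\psi_\theta\rangle\,\theta_k\quad(k\ne\nu).$$
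Hence
$$\psi_\theta=z_\theta\Big(e_\nu+\sum_{k\in\mathcal K}\frac\mu{\mu-\tau_k}\theta_ke_k\Big). \tag{19}$$
The factor $\mu/(\mu-\tau_k)$ has modulus in $[c,K]$, and its sign does not depend on $\theta$. For small $\epsilon$ we may take $z_\theta\in[1/2,1]$. In particular, $\|\psi_\theta\|_{(\alpha)}\le K$.

In the first case, $C_\theta$ has rank $M$ and its nonzero eigenvalues exceed $\delta$. Its eigenfunctions are combinations of $f_\theta,e_1,\dots,e_M$ with bounded coefficients. In the second case, $\langle C_\theta e_k,e_k\rangle\le Kk^{-2\beta-1}$ because $\beta\le\alpha$. In both cases $C_\theta\in\mathcal F$ once $L\ge L_0$.

#### Fisher information under the random design

We claim that the Fisher information for the coordinate $\theta_k$ satisfies
$$\mathcal I_k(\theta)\le KN(\tau_k). \tag{20}$$
For a function $f$, let $A(f)$ be the $(\sum m_i)\times n$ matrix whose row $(i,j)$ is $f(T_{ij})$ times row $i$ of $R^{1/2}$. Given the design, the data are centered Gaussian with covariance
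$$\Sigma=\sigma^2I+\tau_\nu A(f_\theta)A(f_\theta)^T+\sum_{l\ne\nu}\tau_lA(e_l)A(e_l)^T.$$
Put $F=A(f_\theta)$ and $G=A(e_k)$. Then $\partial\Sigma/\partial\theta_k=\tau_\nu(FG^T+GF^T)$. The law of the design does not depend on $\theta$, so
$$\mathcal I_k(\theta)=\frac12\,\mathbb E\Big\|\Sigma^{-1/2}\frac{\partial\Sigma}{\partial\theta_k}\Sigma^{-1/2}\Big\|_F^2\le2\tau_\nu^2\,\mathbb E\operatorname{tr}\big\{(F^T\Sigma^{-1}F)(G^T\Sigma^{-1}G)\big\}. \tag{21}$$

Let $h_\tau(x)=x/(\sigma^2+\tau x)$. This function is operator monotone and operator concave on $[0,\infty)$. Indeed, it is linear for $\tau=0$, and for $\tau>0$ the assertion holds because matrix inversion is order reversing and operator convex (Bhatia, 1997, Chapter V). Dropping positive semidefinite terms from $\Sigma$ gives
$$F^T\Sigma^{-1}F\preceq h_{\tau_\nu}(F^TF),\qquad G^T\Sigma^{-1}G\preceq h_{\tau_k}(G^TG).$$

Now $A(f)^TA(f)=R^{1/2}\operatorname{diag}\{\sum_jf(T_{ij})^2\}R^{1/2}$. Since $f_\theta$ is bounded, $F^TF\preceq KmR$ for every design. The first factor in (21) is therefore dominated by the nonrandom matrix $h_{\tau_\nu}(KmR)$.

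For the second factor, $\mathbb E\,G^TG\preceq c_1c_2mR$. Jensen's inequality then gives $\mathbb E\,h_{\tau_k}(G^TG)\preceq h_{\tau_k}(KmR)$. Since $\tau_\nu\ge2\delta$, we conclude that
$$\mathcal I_k(\theta)\le K\sum_ih_{\tau_\nu}(Kmr_i)\,h_{\tau_k}(Kmr_i)\le KN(\tau_k).$$

#### Reduction to testing

Consider two vertices of the box that differ only in coordinate $k$. Integrating the derivative of the density along the edge between them bounds their total variation distance by $a_k\sup_\theta\mathcal I_k(\theta)^{1/2}$. By (20), this is at most $K\epsilon\le1/2$. Under the uniform prior on the vertices, any guess of the sign of $\theta_k$ is thus wrong with probability at least $1/4$.

Given an estimator $\hat\psi$, choose its sign so that $\langle\hat\psi,e_\nu\rangle\ge0$. Then $\|\hat\psi+\psi_\theta\|\ge z_\theta\ge1/2$, and hence $\|\hat\psi-\psi_\theta\|\le4d(\hat\psi,\psi_\theta)$. By (19), the sign of $\langle\hat\psi,e_k\rangle$ provides a guess of the sign of $\theta_k$. A wrong guess adds at least $ca_k^2$ to $\|\hat\psi-\psi_\theta\|^2$. The Bayes risk is therefore at least $c\sum_{k\in\mathcal K}a_k^2$. Taking the supremum over $\mathcal K$ completes the proof. ∎

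*Remark.* For Theorem 4.2 with regular wavelets, it suffices that $\mathcal K$ contain one index $k\le M$ and one resolution level with indices of order $(nm)^{1/(2\alpha+1)}$. All eigenfunctions then lie in a fixed ball of $C^\alpha[0,1]$. So Theorem 4.2 also holds for Hölder classes. This includes eigenfunctions with two bounded derivatives, as considered by Paul and Peng.

### Appendix D

#### Proof of Theorem 4.3

Put $D=QCQ$ and $\bar D=D/\|D\|_F$. By (10), $c\le\|D\|_F\le K$. Define
$$y_s=m\bar r_s\|D\|_F,\qquad w(y)=\frac y{(1+y)^2},\qquad \bar N=\sum_sn_s\frac{y_s^2}{(1+y_s)^2}.$$
Condition **R2** gives $mR\preceq K\sum_sy_sU_s$. Monotonicity of eigenvalues then yields $\bar N\ge cN$.

The error $\mathcal E_W=\hat D_W-\operatorname{tr}(WR)D$ is linear in $W$. We also have $mR_1\preceq K\sum_s(1+y_s)U_s$. For nonrandom $W=\sum_sw_sU_s$, inequality (8) therefore gives
$$m^2\big(\mathbb E\|\mathcal E_W\|_F^4\big)^{1/2}\le K\sum_sn_sw_s^2(1+y_s)^2. \tag{22}$$

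We next expand the map $\varphi(A)=w(\|A\|_F)A$. It is continuously differentiable, and at $A=y\bar D$ with $y\ge0$,
$$\varphi'(A)E=w(y)E+yw'(y)\langle\bar D,E\rangle_F\,\bar D,\qquad|yw'(y)|\le w(y).$$
Moreover, for every $E$,
$$\|\varphi(A+E)-\varphi(A)-\varphi'(A)E\|_F\le K\|E\|_F^2/(1+y)^2. \tag{23}$$
To see this, note that at a point of norm $z>0$ the second derivative of $\varphi$ has norm at most $3|w'(z)|+z|w''(z)|\le7(1+z)^{-2}$. Taylor's formula proves (23) when $\|E\|_F\le(1+y)/2$. For larger $E$, use $\|\varphi\|_F\le1$ and $\|\varphi'(A)\|\le2/(1+y)$.

Since $m\hat D_{U_s}/n_s=y_s\bar D+m\mathcal E_{U_s}/n_s$, substituting this expansion in (11) gives
$$\hat D_{\rm ad}=\bar N\bar D+m\mathcal E_{W'}+m\langle\bar D,\mathcal E_{W''}\rangle_F\,\bar D+\mathrm{Rem}.$$
Here $W'=\sum_sw(y_s)U_s$ and $W''=\sum_sy_sw'(y_s)U_s$ are nonrandom, and
$$\|\mathrm{Rem}\|_F\le K\sum_s\frac{m^2\|\mathcal E_{U_s}\|_F^2}{n_s(1+y_s)^2}.$$
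By (22), both linear terms have second moment at most $K\bar N$. Again by (22), each summand of the remainder has $L^2$ norm at most $K$. With $\kappa=\bar N/\|D\|_F$, it follows that
$$\mathbb E\|\hat D_{\rm ad}/\kappa-D\|_F^2\le K(1/N+S^2/N^2).$$
Now apply Proposition 5.2 with $\Delta=0$, together with Proposition 5.1. ∎

#### Proof of the upper bound in Theorem 4.4

Let $V_p$ project onto the span of $\{e_k:k\in\mathcal B_p\}$, and put $C^{pq}=V_pCV_q$. Condition **C3** gives $\sum_{k\in\mathcal B_p}C_{kk}\le L2^pt_p$. This has two consequences. First, $\|C^{pq}\|_F\le L2^{-\beta(p+q)}$, because $C_{kl}^2\le C_{kk}C_{ll}$. So the projection that defines $\hat C^{pq}$ cannot increase the error. Second,
$$\sum_{k\in\mathcal B_p}R_{C_{kk}}\preceq K2^pR_{t_p}\preceq K2^pR_1.$$
The estimator $\tilde C^{pq}$ is unbiased. Summing (7) over its entries and using (9) and (13), we obtain, for all $p,q$,
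$$\mathbb E\|\hat C^{pq}-C^{pq}\|_F^2\le\frac{K2^{p+q}}{N(t_{\max(p,q)})}\le\frac{K2^{p+q}}{N(t_p)}. \tag{24}$$

Put $\Lambda=\sum_{p<p_*}2^p/N(t_p)$, $\bar P=\sum_{p<p_*}V_p$ and $E=\hat C-C$. By (24), $\mathbb E\|(\hat C-\bar PC\bar P)V_q\|_F^2\le K2^q\Lambda$. Since $\|V_q\psi_\nu\|\le L2^{-q\alpha}$ and $\alpha>1/2$, Minkowski's inequality gives
$$\big(\mathbb E\|(\hat C-\bar PC\bar P)\psi_\nu\|^2\big)^{1/2}\le K\Lambda^{1/2}\sum_q2^{q(1/2-\alpha)}\le K\Lambda^{1/2}.$$
The bias term $(C-\bar PC\bar P)\psi_\nu=(\lambda_\nu I+\bar PC)(I-\bar P)\psi_\nu$ has norm at most $K2^{-p_*\alpha}$. Hence
$$\mathbb E\|E\psi_\nu\|^2\le K(\Lambda+2^{-2p_*\alpha}). \tag{25}$$

It remains to control $\|E\|$. Every block satisfies the deterministic bound $\|V_pEV_q\|_F\le2L2^{-\beta(p+q)}$. So there is a constant $p_0$ such that the blocks with $\max(p,q)\ge p_0$ have total Hilbert–Schmidt norm at most $\delta/8$. If $p_*\ge p_0$, Markov's inequality and (24) give
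$$\mathbb P(\|E\|>\delta/4)\le\frac{64}{\delta^2}\sum_{p,q<p_0}\mathbb E\|V_pEV_q\|_F^2\le K\Lambda.$$
Lemma 7.1, inequality (25) and $d^2\le2$ now yield
$$\mathbb E\,d^2(\hat\psi_\infty,\psi_\nu)\le K(\Lambda+2^{-2p_*\alpha}).$$
For $p_*<p_0$, this inequality holds trivially after increasing $K$.

Let $\omega_k$ be the $k$-th summand in (12). By (13), the sequence $\omega_k$ is nonincreasing. By the definition of $p_*$,
$$\Lambda+2^{-2p_*\alpha}=\sum_{p\le p_*}2^p\omega_{2^p}\le2\sum_k\omega_k .$$
This completes the proof. ∎

### Appendix E

#### Details of Example 2

Direct inversion gives
$$(1-\phi^2)R^{-1}=\ell^{-2}I+\phi\mathcal L+\phi\ell^{-1}\operatorname{diag}(1,0,\dots,0,1).$$
Averaging $x_1^2\le2x_i^2+2(i-1)x^T\mathcal Lx$ over $i\le\lfloor\ell\rfloor$ gives $x_1^2\le4|x|^2/\ell+2\ell\,x^T\mathcal Lx$. The same bound holds for $x_n^2$. The diagonal correction is therefore at most $8(\ell^{-2}I+\phi\mathcal L)$.

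Treating $\ell\le2$ and $\ell>2$ separately, we find that $R$ lies between two constant multiples of $\ell(I+\ell^2\mathcal L)^{-1}$. The eigenvalues of this matrix vary by a bounded factor on each band, so **R2** holds. Also
$$r_i\asymp\frac{\ell}{1+(i\ell/n)^2}.$$
Thus $r_{i+M+7}\ge cr_i$ whenever $i+M+7\le n$. Since $r_1+\dots+r_k\ge k$ for all $k\le n$, condition **R1** follows.

Finally, $N\asymp\sum_i\min(1,mr_i)^2\asymp n\min\{1,\sqrt{m/\ell}\}$. This is at least $c\sqrt n$, so $S^2\le KN$. Theorems 4.2 and 4.3 give (14) and the adaptation claim.

#### Details of Example 3

Put $s=nm$. For $0<\tau\le1$,
$$N(\tau)\asymp\sum_{i\le n}\min(1,si^{-b})\min(\tau^{-1},si^{-b}).$$
This sum has order $s$ when $s\tau\le1$, order $(s\tau)^{1/b}/\tau$ when $1\le s\tau\le n^b$, and order $n/\tau$ when $s\tau\ge n^b$. Hence
$$\frac1{N(\tau)}\asymp\frac\tau n+\frac1s+s^{-1/b}\tau^{1-1/b}.$$
In (12), the first two terms contribute $n^{-1}$ and $s^{-\gamma}$. The third contributes $\sum_k\min\{k^{-2\alpha-1},s^{-1/b}k^{-\vartheta}\}$. Splitting this sum at $k=s^{1/\{b(2\alpha+1-\vartheta)\}}$ gives (15).
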